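# A Short Proof of the Melekopoglou–Condon Lower Bounds for Policy Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Melekopoglou and Condon showed that four versions of policy iteration, each switching one vertex at a time, can take exponentially many steps on simple stochastic games. We give a short, self-contained proof of all four bounds, using slight variants of their graphs. For a specified initial strategy and vertex numbering, the simple, topological and difference versions make $2^n-1$ switches on games with $n$ min vertices. The improvement version makes $3(2^n-1)$ switches on a game with $3n$ min vertices, and on that game all four versions make the same switches. The games have no max vertices and halt with probability 1. Their total size is $O(n)$ for the first two versions and $O(n^2)$ for the other two.

## 1. Introduction

Policy iteration solves a simple stochastic game by repeatedly correcting a choice that is locally wrong. Its running time depends on which choice is corrected first. Melekopoglou and Condon [10] examined four rules for this decision (defined in Section 1.3) and proved an exponential lower bound for each. In this paper we derive all four bounds from one identity and one counting argument.

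### 1.1. Description of the games

We need only simple stochastic games without max vertices, since a lower bound for these is also a lower bound for the general model of [2]. Such a game is a finite directed graph with a **0-sink**, a **1-sink**, and **min** and **average** vertices. The sinks have no outgoing edges, and every other vertex has two. The edges of a min vertex are labeled 0 and 1, and a **strategy** chooses one of them at each min vertex. The chosen edges, together with all edges leaving average vertices, are **in use**.

A token follows the chosen edge at a min vertex, and tosses a fair coin at an average vertex. The **value** $V(v)$ under a strategy is the probability that a token started at $v$ reaches the 1-sink. Thus a min vertex has the value of its chosen child, and an average vertex has the mean value of its children. The player wants the values to be small. The choice of a start vertex plays no role here.

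A game **halts with probability 1** if the token almost surely reaches a sink, for every strategy and starting position. As the graph is finite, it suffices that under every strategy each vertex has a path of edges in use to a sink.

### 1.2. Previous Work

Policy iteration is due to Howard [7], and the four bounds are Lemmas 2.8, 3.8, 4.1 and 5.9 of [10] (we use the numbering of the technical report). We know of no other proof that covers all four. Christ and Yannakakis [1] adapt the analysis of the first three to perturbed probabilities. Consul et al. [3] extend the first to more actions, using a doubling recursion.

Disser and Mosis [5] use a different counter to defeat several single-switch rules on one family of Markov decision processes, and Disser et al. [4] arrange that these rules rank the switches alike. Reading a run as a binary countdown of signs is familiar from the Klee–Minty cube [8], [6]. Mei [9] recently used such a countdown for two-player deterministic games.

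The graphs below, including both gadgets and the notion of a stable strategy, are those of [10] with small changes. Our contribution is the analysis, which is simpler in three ways.

- The formulas for the values of the vertices are replaced by a two-line recurrence for one gap per level (Lemma 2.1).
- The proof in [10] follows explicit patterns of strategy bits through two-part inductions. We never need to know which strategies are visited, and a single count serves all four rules (Lemma 2.2).
- We compute no improvement. At each step the losing candidates have improvement equal to their difference, so the fourth rule reduces to the third (Lemma 4.1).

No result of these papers is assumed.

### 1.3. The Policy Iteration Algorithm

A min vertex is **switchable** if its unchosen child has a smaller value than its chosen child. The amount by which it is smaller is the **difference** of the vertex. To **switch** a vertex is to choose its other edge, and the resulting decrease in the value of that vertex is its **improvement**. The algorithm switches one switchable vertex at a time, until none is left.

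The min vertices are numbered, and the four versions select as follows.

- The **simple** algorithm takes the switchable vertex with the highest number.
- The **topological** algorithm sorts the strongly connected components, placing each one after those that it can reach. In the first component that has a switchable vertex, it takes the switchable vertex with the highest number.
- The **difference** algorithm takes, in that same component, the switchable vertex with the largest difference.
- The **improvement** algorithm takes, in that same component, the switchable vertex with the largest improvement.

The last two break ties by number, but no tie will occur. In each of our graphs all the min vertices lie in one component, so the sorting has no effect.

The initial strategy is always the **0-vector**, which chooses every edge labeled 0. For every $n\ge1$ we prove the following.

| Graph | Min vertices | Average vertices | Algorithms | Switches |
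|---|---|---|---|---|
| $A_n$ | $n$ | $n$ | simple, topological | $2^n-1$ |
| $B_n$ | $n$ | $2n^2-n$ | difference | $2^n-1$ |
| $C_n$ | $3n$ | $4n^2$ | all four | $3(2^n-1)$ |

The numbers of min vertices and of switches are exactly those of [10], and the total sizes are of the same order as there.

## 2. Simple and Topological Policy Iteration Algorithms

The graph $A_n$ is built in levels. At the bottom, $y_0$ is the 0-sink, and $x_0$ is an average vertex whose children are the 1-sink and $x_n$. For $1\le k\le n$, put
$$c_k^0=x_{k-1},\qquad c_k^1=y_{k-1}.$$
Level $k$ consists of:

- the min vertex $x_k$, numbered $k$, whose edge $i$ leads to $c_k^i$;
- if $k<n$, an average vertex $y_k$ with children $c_k^0$ and $c_k^1$.

So $x_k$ chooses between two vertices, and $y_k$ tosses a coin between the same two. We write $S_k$ for the label chosen at $x_k$.

The cycle $x_n\to x_{n-1}\to\cdots\to x_0\to x_n$ contains all the min vertices. Under any strategy the token descends to $y_0$, which is a sink, or to $x_0$, which has an edge to a sink. Hence the game halts with probability 1.

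The graphs of Sections 3 and 4 differ from $A_n$ only in the routes from $x_k$ to $c_k^0$ and $c_k^1$. The next definition and lemma apply to all three graphs.

**Definition 2.1.** The **gap** at level $k$ is $g_k=V(c_k^{S_k})-V(c_k^{1-S_k})$. We also put $D=V(x_0)$.

The number $D$ depends on the strategy, but $D=(1+V(x_n))/2\ge 1/2$ always.

**Lemma 2.1.** Suppose that the current strategy satisfies
$$V(x_k)=V(c_k^{S_k})\quad\text{for } 1\le k\le n. \tag{1}$$
Then $g_k=(-1)^{S_1+\cdots+S_k}\,2^{1-k}D$ for $1\le k\le n$.

**Proof:** By definition, $g_k=(-1)^{S_k}\,[V(x_{k-1})-V(y_{k-1})]$. For $k=1$ the bracket is $D$. For $k>1$ it is $g_{k-1}/2$, because $V(x_{k-1})$ is the first of the two values defining $g_{k-1}$, and $V(y_{k-1})$ is their mean. □

Thus, as long as (1) holds, all gaps are positive at the 0-vector, and **switching $x_k$ reverses the signs of $g_k,\dots,g_n$ and of no other gap**. Figure 2.1 shows the effect for $n=3$: the signs count down in binary.

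| Switches made | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $S_3S_2S_1$ | 000 | 100 | 110 | 010 | 011 | 111 | 101 | 001 |
| Signs of $g_1,g_2,g_3$ | +++ | ++− | +−+ | +−− | −++ | −+− | −−+ | −−− |

*Figure 2.1: The simple algorithm on $A_3$.*

For use in Section 4, we allow the countdown to have larger digits.

**Definition 2.2.** Let $1\le s\le r$ be integers. An **$(r,s)$-counter** has digits $q_1,\dots,q_n$, initially all equal to $r$. A step finds the largest $k$ with $q_k\ne0$ and lowers $q_k$ by one. If this takes $q_k$ from $s$ to $s-1$, the same step resets $q_{k+1},\dots,q_n$ to $r$. The counter stops when all digits are 0.

**Lemma 2.2.** An $(r,s)$-counter with $n$ digits stops after exactly $r(2^n-1)$ steps.

**Proof:** Let $T_n$ be the number of steps. The digit $q_1$ is lowered $r$ times. The other digits form a counter with $n-1$ digits, which runs to completion twice: once at the start, and once after $q_1$ goes from $s$ to $s-1$. So $T_n=2T_{n-1}+r$, with $T_0=0$. □

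The first two lower bounds follow at once.

**Theorem 2.3.** Started from the 0-vector on $A_n$, the simple and topological algorithms each make exactly $2^n-1$ switches.

**Proof:** In $A_n$, condition (1) always holds, and $x_k$ is switchable exactly when $g_k>0$. Let $q_k$ be 1 if $g_k>0$, and 0 otherwise. Initially all digits are 1. Both algorithms switch $x_k$ for the largest $k$ with $q_k=1$. By Lemma 2.1, this changes $q_k$ to 0, changes $q_{k+1},\dots,q_n$ from 0 to 1, and leaves the other digits alone. The digits therefore form a $(1,1)$-counter, and Lemma 2.2 applies. □

At the end all gaps are negative, so the final strategy is $S_n\cdots S_1=0\cdots01$.

## 3. Difference Policy Iteration Algorithm

In $A_n$ the lowest levels have the largest differences. We reverse this order by making the token return to $x_k$ many times before it leaves level $k$.

A **chain** of length $m$ from $x$ to $c$ is a path of $m$ new average vertices, followed by $c$, in which each new vertex sends its other edge to $x$. Its **head** $t$ is the first vertex of the path (so $t=c$ if $m=0$). Each new vertex halves the value measured from $V(x)$, and therefore
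$$V(t)-V(x)=2^{-m}\,[V(c)-V(x)]. \tag{2}$$

To obtain $B_n$ from $A_n$, add for each $k$ and each $i\in\{0,1\}$ a chain of length $2(n-k)$ from $x_k$ to $c_k^i$. Call its head $t_k^i$, and redirect edge $i$ of $x_k$ to $t_k^i$. This adds $2n(n-1)$ average vertices. Every chain can be traversed to its end, so the game still halts with probability 1 and its min vertices still lie on a cycle.

Put $e_k=2^{k+1-2n}D$, so that $e_{k+1}=2e_k$. The next lemma holds both in $B_n$ and in the graph of Section 4, which contains the same chains.

**Lemma 3.1.** Suppose that $V(x_k)=V(t_k^{S_k})$ for every $k$. Then (1) holds, and
$$V(t_k^{1-S_k})-V(x_k)=\begin{cases}-e_k&\text{if } g_k>0,\\ +e_k&\text{if } g_k<0.\end{cases}$$

**Proof:** Equation (2) for the chain with head $t_k^{S_k}$ gives (1). For the other chain it then gives $V(t_k^{1-S_k})-V(x_k)=-4^{k-n}g_k$. By Lemma 2.1, $4^{k-n}|g_k|=e_k$. □

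**Theorem 3.2.** Started from the 0-vector on $B_n$, the difference algorithm makes exactly $2^n-1$ switches.

**Proof:** In $B_n$ the hypothesis of Lemma 3.1 always holds. So $x_k$ is switchable exactly when $g_k>0$, and its difference is then $e_k$. Since $e_k$ increases with $k$, the algorithm selects the largest $k$ with $g_k>0$. The signs form a $(1,1)$-counter, as in Theorem 2.3. □

## 4. Improvement Policy Iteration Algorithm

A chain makes a difference small, but the improvement stays large, because the gain is collected again at each return to $x_k$. The remedy is to place a gate in front of each chain. Opening the gate gains very little, and $x_k$ cannot be switched until this has been done.

To obtain $C_n$ from $B_n$, make the following changes at each level $k$.

- Add a chain of length $2n+1$ from $x_k$ to the 1-sink, with head $z_k$.
- For $i\in\{0,1\}$, add a min vertex $u_k^i$, called a **gate**. Its edge $i$ leads to $t_k^i$, and its edge $1-i$ leads to $z_k$.
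- Redirect edge $i$ of $x_k$ to $u_k^i$.

Number the $3n$ min vertices so that higher levels receive higher numbers. A gate $u_k^i$ is **open** if it chooses $t_k^i$, and **shut** if it chooses $z_k$.

Under any strategy, $x_k$ and its gates have paths in use to level $k-1$ or to the 1-sink, so the game halts with probability 1. The vertices $x_k$ still lie on a cycle, and each gate is a child of $x_k$ and has a path back to it through $z_k$. Hence all min vertices lie in one component.

**Definition 4.1.** A strategy is **stable** if, at each level $k$, the gate chosen by $x_k$ is open. The other gate of the level is called the **spare**.

The 0-vector is stable, and all its spares are shut. The only edge into a gate comes from $x_k$, so no edge in use enters a spare. This is what makes the following standard fact useful.

**Lemma 4.1.** In a game that halts with probability 1, let $v$ be switchable with difference $d$. Switching $v$ raises no value, and lowers $V(v)$ by at least $d$. If no edge in use after the switch enters $v$, then $V(v)$ falls by exactly $d$ and no other value changes.

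**Proof:** Let $h(w)$ be the old value of $w$ minus its new value, and move the token according to the new strategy. At a sink, $h=0$. At any other vertex, $h$ equals the expectation of $h$ at the token's next position, with an extra term $d$ at $v$. Since the game halts with probability 1, iterating this equation shows that $h(w)$ is $d$ times the expected number of visits to $v$ from $w$, counting the starting position. That number is nonnegative, and is at least 1 for $w=v$. If no edge in use enters $v$, it is 1 for $w=v$ and 0 otherwise. □

Under a stable strategy the hypothesis of Lemma 3.1 holds, so Lemma 2.1 applies and no gap is zero. We give level $k$ a **state** $q_k\in\{0,1,2,3\}$, according to the sign of $g_k$ and the position of its spare, as in the first three columns of Figure 4.1. In the figure, values are measured from $V(x_k)$, and $\eta_k=V(z_k)-V(x_k)$.

| $q_k$ | Sign of $g_k$ | Spare | Value of spare | Value of its unchosen child | Switchable vertex | Difference |
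|---|---|---|---|---|---|---|
| 3 | + | shut | $\eta_k$ | $-e_k$ | spare | $e_k+\eta_k$ |
| 2 | + | open | $-e_k$ | $\eta_k$ | $x_k$ | $e_k$ |
| 1 | − | open | $e_k$ | $\eta_k$ | spare | $e_k-\eta_k$ |
| 0 | − | shut | $\eta_k$ | $e_k$ | none | |

*Figure 4.1: The four states of a level of $C_n$.*

**Lemma 4.2.** Under a stable strategy, the switchable vertices and their differences are exactly those listed in Figure 4.1. Of two switchable vertices, the one at the higher level has the strictly larger difference.

**Proof:** By (2), $\eta_k=2^{-2n-1}(1-V(x_k))$. Since $D\ge1/2$, we have $e_k\ge2^{1-2n}$, and so
$$0\le\eta_k\le e_k/4.$$
The fourth and fifth columns follow from Lemma 3.1. The chosen gate has value 0 and its unchosen child has value $\eta_k\ge 0$, so it is never switchable. The vertex $x_k$ is switchable exactly when the fourth entry is negative. The spare is switchable exactly when the fourth entry exceeds the fifth. This gives the last two columns.

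A difference at level $k$ thus lies between $\frac34e_k$ and $\frac54e_k$. These intervals are disjoint and increasing in $k$, because $e_{k+1}=2e_k$. □

It remains to recognize the states as the digits of a counter.

**Theorem 4.3.** Started from the 0-vector on $C_n$, the simple, topological, difference and improvement algorithms all make the same sequence of exactly $3(2^n-1)$ switches.

**Proof:** Consider the run that always switches a vertex in the highest level that has a switchable one. It begins at a stable strategy with every level in state 3. Suppose that the current strategy is stable, and let $k$ be the highest level with $q_k\ne0$.

- If $q_k$ is 3 or 1, the spare is switched. The strategy stays stable. No $S_j$ changes, so no sign changes. The only effect on the states is to lower $q_k$ by one.
- If $q_k=2$, then $x_k$ is switched. Both of its gates are open, so the strategy stays stable and the new spare is open. The signs of $g_k,\dots,g_n$ are reversed. Hence $q_k$ becomes 1, and $q_{k+1},\dots,q_n$ go from 0 to 3.

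The states therefore form a $(3,2)$-counter, and the run has $3(2^n-1)$ switches by Lemma 2.2. The simple and topological algorithms follow this run because of the numbering. The difference algorithm follows it by Lemma 4.2.

For the improvement algorithm, observe that a digit reaches 2 only when it is the highest nonzero digit, and that the very next step lowers it to 1. So at each step of the run, if $v$ is the vertex being switched, every other switchable vertex $w$ is a spare at a lower level. Lemmas 4.1 and 4.2 give
$$\text{improvement}(w)=\text{difference}(w)<\text{difference}(v)\le\text{improvement}(v).$$
The improvement algorithm therefore also selects $v$. □

For $n=2$, the states $q_1q_2$ pass through $33, 32, 31, 30, 20, 13, 12, 11, 10, 00$, which takes nine switches.

## 5. Conclusion and Open Problems

All four lower bounds of [10] come from the same countdown of signs. Chains make the difference algorithm follow it, and gates make the improvement algorithm agree with the difference algorithm.

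Since the four rules agree at every step on $C_n$, the bound $3(2^n-1)$ also holds for an algorithm that changes among them arbitrarily. Moreover, the last paragraph of the proof of Theorem 4.3 applies to any score that is at least the difference at every switchable vertex, and equal to it at a switchable spare. By Lemma 4.1, one such score is the total decrease in the values of all min vertices. So the bound on $C_n$ holds as well for the Largest Increase rule studied in [5], stated for minimization.

In terms of the total number $N$ of vertices, the bounds are $2^{\Omega(N)}$ for the simple and topological algorithms, and $2^{\Omega(\sqrt N)}$ for the other two, as in [10]. The loss comes from giving each level its own chains. We do not know whether games with only min vertices and fair coins can force $2^{\Omega(N)}$ switches of the difference or improvement algorithm.
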